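# Outer parts of the subdifferential and the limits of M-stationarity for nonsmooth problems with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For locally Lipschitz programs with vanishing constraints, we ask how far the implication "NNAMCQ gives M-stationarity" can be improved using only Mordukhovich subdifferentials at the reference point. We show that the subdifferential of the objective, or of one active inequality constraint, may be replaced by any of its *outer parts*. This gives a stronger necessary condition and a weaker constraint qualification, which does not imply calmness. We prove converses to both results when there are no biactive indices and the remaining active constraints are $C^1$, satisfy NNAMCQ, and have gradients that do not span the space. In that setting we determine exactly which compact sets are subdifferentials at local minimizers, and exactly which subdifferentials of one inequality constraint guarantee M-stationarity. Finally, we show that two subdifferentials cannot in general be replaced at once, even for piecewise linear data.

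**Keywords.** M-stationarity, Vanishing constraints, Mordukhovich subdifferential, Constraint qualification.

**2010 Mathematics Subject Classification.** 49J52, 90C30, 90C46.

## 1. Introduction

Mathematical programs with vanishing constraints (MPVCs) go back to Achtziger and Kanzow [1], and their M-stationarity was studied for smooth data in [9]. We consider

$$
(P)\qquad \min f(x)\quad \text{s.t.}\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i\in I:=\{1,\dots,m\},
$$

with locally Lipschitz $f,G_i,H_i:\mathbb R^n\to\mathbb R$. Mokhtavayi, Heydari and Kanzi [12] derive M-stationarity of a minimizer from calmness of the constraints, and calmness from the no nonzero abnormal multiplier constraint qualification (NNAMCQ). A sign in their formulation needs correction; see Remark 1. Both NNAMCQ and M-stationarity see the active functions only through their subdifferentials at one point. Our aim is to find out how much more these sets can tell.

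Call a nonempty subset $R$ of a compact set $A$ an *outer part* if $R$ and $A\setminus R$ are compact and $R$ misses the convex hull of $A\setminus R$. We prove the following.

1. The multiplier rule remains true when the subdifferential of the objective, or of one active inequality constraint, is replaced by any outer part. Any number of further such subdifferentials may be replaced by convex hulls of outer parts, provided that their functions are directionally differentiable (Theorems 3 and 4).
2. Suppose that there are no biactive indices, and that the other active constraints are $C^1$, satisfy NNAMCQ and have gradients not spanning $\mathbb R^n$. Then our condition on $\partial f(\hat x)$ is the strongest possible. Our qualification on one inequality constraint is the weakest possible in terms of its subdifferential, apart from the trivial case in which every objective is stationary (Theorem 6).
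3. Neither the convex hulls nor directional differentiability can be omitted from the first statement (Theorem 7).

Earlier refinements are of a different kind. Those in [2, 6] sharpen the multiplier conditions for smooth data. The enhanced conditions of Ye and Zhang [15] and the asymptotic regularity of Mehlitz [11] use information at neighboring points. Mordukhovich's upper subdifferential conditions [13] are close in spirit to ours, since they give a multiplier for every Fréchet supergradient of the objective, but they are void when there is none. Ioffe [10] showed that the Mordukhovich subdifferential is minimal among subdifferentials satisfying natural calculus requirements. This is compatible with our results, since outer parts cannot be combined freely.

Concerning the possible shapes of subdifferentials, Henrion [7] realized every compact set up to homeomorphism. Daniilidis, Deville and Tapia-García [5] realized all compact connected sets with nonempty interior by a differentiable function. Our converse prescribes the set exactly, allows it to be disconnected, and requires the point to be a constrained minimizer.

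Section 2 collects the tools. Section 3 contains the necessary conditions, and Section 4 the converses and counterexamples.

## 2. Notations and preliminaries

We write $\mathbb B$ for the closed unit ball, $\operatorname{co}$ for the convex hull, $d_P$ for the distance to $P$, and $t_+:=\max\{t,0\}$. The Fréchet and Mordukhovich subdifferentials are $\partial_*$ and $\partial$, and the corresponding normal cones are $N_*(C,x)$ and $N(C,x)$. For a nonempty compact set $F$, put

$$
h_F(y):=\min_{\xi\in F}\langle \xi,y\rangle,\qquad \sigma_F(y):=\max_{\xi\in F}\langle \xi,y\rangle .
$$

We use the following standard facts on locally Lipschitz functions [14]. The map $\partial\varphi$ is upper semicontinuous with nonempty compact values. The increment $\varphi(y)-\varphi(x)$ equals $\langle\xi,y-x\rangle$ for some $z\in[x,y]$ and $\xi\in\operatorname{co}\partial\varphi(z)$. Moreover,

$$
\partial(\varphi_1+\varphi_2)\subseteq\partial\varphi_1+\partial\varphi_2,\qquad
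\partial\min\{\varphi_1,\varphi_2\}\subseteq\partial\varphi_1\cup\partial\varphi_2,\qquad
\partial h_F\subseteq F. \tag{2.1}
$$

A *remainder* is a finite convex function $\omega$ with $\omega(0)=0$ and $\partial\omega(0)=\{0\}$. It is strictly differentiable at $0$, so adding it does not change a subdifferential at $0$. Any function $e$ with $e(0)=0$ and $e(y)\le o(\|y\|)$ on some set is dominated on that set, near $0$, by a remainder. Indeed, one can take $\omega(y)=\int_0^{2\|y\|}\min\{1,\theta(t)\}\,dt$, where $\theta(t)$ is the supremum of $e(z)_+/\|z\|$ over the points of the set with $0<\|z\|\le t$ (zero if there are none).

The next theorem follows from [14, Theorem 10.49 and Corollary 10.50] and the sum rule.

**Theorem 1.** *Let $C=\{x\mid g_j(x)\le0\ (j\in J),\ H_i(x)=0\ (i\in E)\}$ be defined by finitely many locally Lipschitz functions vanishing at $\hat x$. For $\lambda\in\mathbb R^J_+$ and $\nu\in\mathbb R^E$, put*

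$$
\Lambda(\lambda,\nu):=\sum_{j\in J}\lambda_j\partial g_j(\hat x)+\sum_{i\in E}\partial(\nu_iH_i)(\hat x).
$$

*If $0\in\Lambda(\lambda,\nu)$ only for $(\lambda,\nu)=0$, then $N(C,\hat x)\subseteq\bigcup_{\lambda,\nu}\Lambda(\lambda,\nu)$.*

**Definition 1.** *An outer part of a compact set $A\subseteq\mathbb R^n$ is a nonempty set $R\subseteq A$ such that $R$ and $A\setminus R$ are compact and $R\cap\operatorname{co}(A\setminus R)=\emptyset$.*

A nonempty compact set is an outer part of itself. If a hyperplane misses $A$ and splits it, both pieces are outer parts. If $A$ is a circle together with its center, the circle is an outer part and the center is not.

**Lemma 1.** *Let $A\neq\emptyset$ be compact, let the compact set $F\subseteq A$ meet every outer part of $A$, and let $\varepsilon>0$. Then the sequence*

$$
F_0:=F,\qquad F_{j+1}:=A\cap(\operatorname{co}F_j+\varepsilon\mathbb B)
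$$

*reaches $A$ after finitely many steps.*

*Proof.* The sets $F_j$ are compact and increasing. Their union contains a finite $\varepsilon$-net of itself, which lies in some $F_l$. Hence the union equals $F':=F_{l+1}$, and $F'=A\cap(\operatorname{co}F'+\varepsilon\mathbb B)$. Therefore

$$
A\setminus F'=\{a\in A\mid d_{\operatorname{co}F'}(a)\ge\varepsilon\}
$$

is compact and misses $\operatorname{co}F'$. If it were nonempty, it would be an outer part missing $F$. □

## 3. Necessary Condition

Let $S$ be the feasible set of (P), and fix $\hat x\in S$. As in [12], the sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ partition $I$. The first subscript is the sign of $H_i(\hat x)$ and the second is that of $G_i(\hat x)$. Indices in $I_{00}$ are called biactive.

**Definition 2.** *The point $\hat x$ is M-stationary if there is $\mu=(\mu^G,\mu^H)$ with*

$$
0\in\partial f(\hat x)+\sum_{i\in I}\big[\mu_i^G\partial G_i(\hat x)+\partial(-\mu_i^HH_i)(\hat x)\big], \tag{3.1}
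$$

$$
\begin{gathered}
\mu^G\ge0,\qquad \mu_i^G=0\ \ (i\notin I_{00}\cup I_{+0}),\qquad \mu_i^G\mu_i^H=0\ \ (i\in I_{00}),\\
\mu_i^H\ge0\ \ (i\in I_{0-}),\qquad \mu_i^H=0\ \ (i\in I_{+0}\cup I_{+-}).
\end{gathered}\tag{3.2}
$$

*NNAMCQ holds at $\hat x$ if only $\mu=0$ satisfies (3.1) and (3.2) when the term $\partial f(\hat x)$ is deleted.*

**Remark 1.** In [12] the last term of (3.1) is written $-\mu_i^H\partial H_i(\hat x)$. The two forms agree for $C^1$ functions, but the inclusion $\partial(-\varphi)\subseteq-\partial\varphi$ used there is false in general. Take $f=x_2$, $H_1=x_2-|x_1|$ and $G_1=-1$. The origin is a minimizer, and NNAMCQ holds in both forms. Yet $\nabla f=(0,1)$ is not a multiple of an element of $\partial H_1(0)=\{(\pm1,1)\}$. So [12, Theorems 4 and 6] should be read with Definition 2.

We begin with an arbitrary closed set. The classical rule is the case $R=\partial\varphi(\hat x)$ of the next theorem. The first step of its proof is a standard marginal function estimate. The second is a comparison with cones, in the spirit of [4]. A convex boundary avoided by a subdifferential also appears in the calmness criterion of [8], quoted as [12, Theorem 5].

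**Theorem 2.** *Let $\hat x$ be a local minimizer of a locally Lipschitz function $\varphi$ on a closed set $C$. Then every outer part $R$ of $\partial\varphi(\hat x)$ meets $-N(C,\hat x)$.*

*Proof.* Assume that $\hat x=0$, $\varphi(0)=0$ and $\varphi\ge0$ on $C\cap\delta\mathbb B$. Put $A:=\partial\varphi(0)$.

*Step 1.* The function

$$
v(y):=\min\{\varphi(y+z)+\|z\|^2\mid z\in C\cap\delta\mathbb B\}
$$

is locally Lipschitz, with $v\le\varphi$ and $v(0)=0$. For $y=0$ the only minimizer is $z=0$, so the minimizers tend to $0$ as $y\to0$.

Let $y$ be small, let $z$ be a minimizer for $y$, and let $\xi\in\partial_*v(y)$. For all $y'$, and for all $z'\in C$ near $z$,

$$
v(y')-v(y)\le\varphi(y'+z)-\varphi(y+z),\qquad v(y+z-z')-v(y)\le\|z'\|^2-\|z\|^2 .
$$

The first inequality gives $\xi\in\partial_*\varphi(y+z)$, and the second gives $-\xi-2z\in N_*(C,z)$. Passing to the limit, we obtain

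$$
\emptyset\ne\partial v(0)\subseteq A\cap-N(C,0). \tag{3.3}
$$

*Step 2.* Suppose that $R$ misses $-N(C,0)$. By (3.3), the compact convex set $P:=\operatorname{co}(A\setminus R)$ contains $\partial v(0)$. Choose $\varepsilon>0$ with $d_P>3\varepsilon$ on $R$, and put $Q:=P+2\varepsilon\mathbb B$. Every point of $A+\varepsilon\mathbb B$ has $d_P\le\varepsilon$ or $d_P>2\varepsilon$. By upper semicontinuity, for small $r>0$,

$$
\partial\varphi(x)\cap\operatorname{bd}Q=\emptyset\qquad(\|x\|\le2r). \tag{3.4}
$$

After decreasing $r$, the mean value theorem for $v$ gives

$$
\varphi(y)\ge v(y)\ge h_P(y)-\varepsilon r=h_Q(y)+\varepsilon r\qquad(\|y\|=r).
$$

Hence, for all $x$ near $0$, the function $y\mapsto\varphi(x+y)-h_Q(y)$ is larger on the sphere $\|y\|=r$ than at $y=0$. It therefore attains its minimum over $r\mathbb B$ at an interior point $y$.

By the sum rule, $\partial\varphi(x+y)$ contains a minimizer of $\langle\cdot,y\rangle$ over $Q$. If $y\ne0$, that minimizer lies on $\operatorname{bd}Q$, contrary to (3.4). Thus $y=0$, and so

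$$
\varphi(x')-\varphi(x)\ge h_Q(x'-x)\qquad\text{for all }x,x'\text{ near }0.
$$

Exchanging $x$ and $x'$ gives $\varphi(x')-\varphi(x)\le\sigma_Q(x'-x)$. All Fréchet subgradients near $0$ consequently lie in $Q$. Hence $A\subseteq Q$, which contradicts $d_P>3\varepsilon$ on $R$. □

To apply this to (P), put $E:=I_{00}\cup I_{0+}$, $J:=I_{0-}\cup I_{+0}$ and $J_0:=J\cup\{0\}$. Define

$$
g_0:=f-f(\hat x),\qquad g_j:=-H_j\ \ (j\in I_{0-}),\qquad g_j:=G_j\ \ (j\in I_{+0}).
$$

We call $g_j\le0$, $j\in J$, the *active inequality constraints*. Near $\hat x$, the set

$$
S_0:=\{x\mid g_j(x)\le0\ (j\in J),\ H_i(x)=0\ (i\in E)\}
$$

is contained in $S$, and it coincides with $S$ if $I_{00}=\emptyset$. Restricting to such a branch is a familiar device for smooth MPVCs; see, e.g., [2].

**Theorem 3.** *Let $\hat x$ be a local minimizer of (P). Fix $k\in J_0$ and an outer part $A_k$ of $\partial g_k(\hat x)$. For each $j\in J_0\setminus\{k\}$, suppose that one of the following holds:*

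*(a) $A_j=\partial g_j(\hat x)$;*

*(b) $g_j$ is directionally differentiable at $\hat x$, and $A_j=\operatorname{co}R_j$ for an outer part $R_j$ of $\partial g_j(\hat x)$.*

*Then there is a nonzero pair $(\lambda,\nu)$ satisfying*

$$
0\in\sum_{j\in J_0}\lambda_jA_j+\sum_{i\in E}\partial(\nu_iH_i)(\hat x),\qquad \lambda\ge0. \tag{3.5}
$$

*Proof.* Let $\hat x=0$. Adding $\|x\|^2$ to $g_0$ does not affect the hypotheses, and it makes $0$ an isolated solution of

$$
g_j(x)\le0\ \ (j\in J_0),\qquad H_i(x)=0\ \ (i\in E). \tag{3.6}
$$

Let $j$ satisfy (b), let $\|u\|=1$, and let $c<g_j'(0;u)$. Then $0$ is a local minimizer of $g_j-c\langle u,\cdot\rangle$ on the ray $\mathbb R_+u$. Theorem 2, applied to the outer part $R_j-cu$, gives $\xi\in R_j$ with $\langle\xi,u\rangle\ge c$. Hence $g_j'(0;\cdot)\le\sigma_{R_j}$.

Since $g_j$ is locally Lipschitz, $g_j(y)=g_j'(0;y)+o(\|y\|)$. So $g_j\le\sigma_{R_j}+\omega$ near $0$ for some remainder $\omega$. Replace $g_j$ by this majorant, whose subdifferential at $0$ is $A_j$. The origin remains an isolated solution of (3.6). We may thus assume (a) for every $j\ne k$.

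Let $C$ be defined by (3.6) with the $k$-th inequality omitted. If the qualification in Theorem 1 fails for $C$, then (3.5) has a nonzero solution with $\lambda_k=0$. Suppose that it holds. Since $g_k>0$ on $C\setminus\{0\}$ near $0$, Theorem 2 shows that $A_k$ meets $-N(C,0)$. Theorem 1 then gives (3.5) with $\lambda_k=1$. □

**Definition 3.** *The outer NNAMCQ holds at $\hat x$ if one can replace at most one of the sets $A_j=\partial g_j(\hat x)$, $j\in J$, by an outer part so that (3.5) has no nonzero solution with $\lambda_0=0$.*

**Theorem 4.** *Let $\hat x$ be a local minimizer of (P).*

*(i) If NNAMCQ holds, then for every outer part $R$ of $\partial f(\hat x)$, conditions (3.1) and (3.2) can be satisfied with $R$ in place of $\partial f(\hat x)$.*

*(ii) NNAMCQ implies the outer NNAMCQ, and the outer NNAMCQ implies that $\hat x$ is M-stationary.*

*Proof.* Given $(\lambda,\nu)$, put $\mu^G_j=\lambda_j$ on $I_{+0}$, $\mu^H_j=\lambda_j$ on $I_{0-}$ and $\mu_i^H=-\nu_i$ on $E$. Let the other components be zero. This $\mu$ satisfies (3.2), so NNAMCQ implies the outer NNAMCQ with no set replaced.

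For (i), apply Theorem 3 with $k=0$ and $A_0=R$. For (ii), apply it with $A_0=\partial f(\hat x)$ and the sets from Definition 3. In both cases the qualification forces $\lambda_0>0$, and we divide by $\lambda_0$. □

**Example 1.** For $f=|x_1|+\min\{x_2,0\}$ we have $\partial f(0)=[-1,1]\times\{0,1\}$. Without constraints, the origin is M-stationary, and $f$ has no Fréchet supergradient there. The outer part $[-1,1]\times\{1\}$ shows that the origin is not a minimizer.

Next, take $H_1=1$ and $G_1=\min\{x_1,\|x\|^2\}$ on $\mathbb R^2$. Then $S=\{x_1\le0\}$ and $\partial G_1(0)=\{(0,0),(1,0)\}$. NNAMCQ fails at $0$, but the outer NNAMCQ holds with the outer part $\{(1,0)\}$. Calmness fails, because $G_1(t,0)=t^2$ and $d_S(t,0)=t$ for small $t>0$. The asymptotic regularity of [11] also fails, because $(1,1)$ is a positive multiple of $\nabla G_1(t,t)$ but does not belong to $\mathbb R_+\partial G_1(0)$.

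## 4. Sufficient Condition

We now show that, for a large class of sets, the condition of Theorem 2 is sufficient for a compact set to be a subdifferential at a minimizer. Nesting small bumps in order to move a gradient is a known technique; compare [3]. Here we nest concave vertices, which lets the subgradients pass between different components.

**Lemma 2.** *Let $A,F,\varepsilon$ be as in Lemma 1, and let $a\in A$ and $r>0$. There is a Lipschitz function $\psi$ that equals $h_F$ outside $r\mathbb B$, is affine with gradient $a$ near $0$, and satisfies $\partial\psi(y)\subseteq A+2\varepsilon\mathbb B$ for all $y$.*

*Proof.* First let $U,V\subseteq A$ be nonempty compact sets with $V\subseteq\operatorname{co}U+\varepsilon\mathbb B$. Put

$$
p(y):=h_U(y)-2\varepsilon\big(\min\{\|y\|,2-\|y\|\}\big)_+ .
$$

Since $h_V\ge h_U-\varepsilon\|\cdot\|$, we have $p(y)\le h_V(y)-\varepsilon\|y\|$ on $\mathbb B$. Hence the formulas

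$$
\psi_{U,V}(y):=\begin{cases}\min\{p(y),\,h_V(y)-\varepsilon/2\},&\|y\|<1,\\ p(y),&\|y\|>1/2,\end{cases}
$$

agree where both apply. This function equals $h_U$ outside $2\mathbb B$ and $h_V-\varepsilon/2$ near $0$. By (2.1), its subgradients lie in $A+2\varepsilon\mathbb B$.

The rescaling $\psi\mapsto t\psi(\cdot/t)$, $t>0$, preserves this inclusion and fixes $h_U$ and $h_V$. So a function equal to $h_U$ plus a constant near $0$ can be changed, inside an arbitrarily small ball, into one equal to $h_V$ plus a constant near $0$. All new subgradients lie in $A+2\varepsilon\mathbb B$.

Start from $h_F$ and perform this change along the chain $F=F_0,F_1,\dots,A$ of Lemma 1. Then perform it once more with $U=A$ and $V=\{a\}$. □

**Theorem 5.** *Let $C$ be closed, let $\hat x\in C$, and suppose that $N_*(C,\hat x)$ does not span $\mathbb R^n$. Let $A$ be a nonempty compact set all of whose outer parts meet $-N_*(C,\hat x)$. Then there is a locally Lipschitz function $\varphi$ with $\partial\varphi(\hat x)=A$ for which $\hat x$ is a strict local minimizer on $C$.*

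*Proof.* Let $\hat x=0$ and $F:=A\cap-N_*(C,0)$. Choose a unit vector $u$ orthogonal to $F$. Then $h_F$ is invariant under translations along $u$.

Choose $a_l\in A$, $l\ge1$, so that every point of $A$ is a cluster point of $(a_l)$. Let $\psi_l$ be given by Lemma 2 for $a=a_l$, $\varepsilon=1/l$ and $r=8^{-l}$. Put $x_l:=2^{-l}u$ and

$$
\varphi_0(x):=h_F(x)+\sum_{l\ge1}(\psi_l-h_F)(x-x_l).
$$

The summands are uniformly Lipschitz and are supported in the disjoint balls $x_l+8^{-l}\mathbb B$. Thus $\varphi_0$ is Lipschitz, and $\varphi_0(x)=h_F(x)+O(\|x\|^3)$.

On a neighborhood of the $l$-th ball, $\varphi_0=\psi_l(\cdot-x_l)$, so its subgradients there lie in $A+(2/l)\mathbb B$. At every point outside the balls, including $0$, we have $\partial_*\varphi_0=\partial_*h_F\subseteq F$. Hence $\partial\varphi_0(0)\subseteq A$. Equality holds because $\nabla\varphi_0(x_l)=a_l$.

Every limit $d$ of directions $x/\|x\|$, with $x\to0$ in $C\setminus\{0\}$, satisfies $h_F(d)\ge0$. So $-\varphi_0(x)\le o(\|x\|)$ on $C$. For a suitable remainder $\omega$, the function $\varphi:=\varphi_0+\omega+\|\cdot\|^2$ has the required properties. □

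We can now say exactly how far the conclusion and the hypothesis of [12, Theorem 6] can be improved when the other constraints are smooth.

**Theorem 6.** *Assume that $I_{00}=\emptyset$, and fix $k\in J_0$. Let the functions $g_j$ $(j\in J\setminus\{k\})$ and $H_i$ $(i\in E)$ be fixed and $C^1$. Suppose that these constraints satisfy NNAMCQ at $\hat x$ and that their gradients at $\hat x$ do not span $\mathbb R^n$. Put*

$$
K:=\sum_{j\in J\setminus\{k\}}\mathbb R_+\nabla g_j(\hat x)+\sum_{i\in E}\mathbb R\nabla H_i(\hat x),
$$

*and let $A\subseteq\mathbb R^n$ be nonempty and compact.*

*(i) Let $k=0$. There is a locally Lipschitz $f$ with $\partial f(\hat x)=A$ for which $\hat x$ is a local minimizer of (P) if and only if every outer part of $A$ meets $-K$.*

*(ii) Let $k\in J$. The following are equivalent:*

- *For all locally Lipschitz $f$ and $g_k$ with $g_k(\hat x)=0$ and $\partial g_k(\hat x)=A$, local optimality of $\hat x$ implies M-stationarity.*
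- *Some outer part of $A$ misses $-K$, or $\mathbb R_+A+K=\mathbb R^n$.*

*Proof.* Let $C$ be defined by the fixed constraints. Differentiability gives $K\subseteq N_*(C,\hat x)$, and Theorem 1 gives $N(C,\hat x)\subseteq K$. So both normal cones equal $K$.

If $k=0$, then $S$ and $C$ coincide near $\hat x$, and (i) follows from Theorems 2 and 5.

If $k\in J$, then M-stationarity means $0\in\partial f(\hat x)+\mathbb R_+A+K$. This is automatic when $\mathbb R_+A+K=\mathbb R^n$. When an outer part of $A$ misses $-K$, the outer NNAMCQ holds and Theorem 4 applies.

Conversely, assume the first statement, and suppose that every outer part meets $-K$. Theorem 5 provides $g_k$ with $g_k(\hat x)=0$, $\partial g_k(\hat x)=A$, and $g_k>0$ on $C\setminus\{\hat x\}$ near $\hat x$. Then $\hat x$ is isolated in $S$, so it is a local minimizer of every linear function. M-stationarity for all these functions gives $\mathbb R_+A+K=\mathbb R^n$. □

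In particular, in every dimension, *a nonempty compact set is the subdifferential of a locally Lipschitz function at an unconstrained local minimizer if and only if each of its outer parts contains $0$.*

**Remark 2.** The spanning hypothesis cannot be dropped from Theorem 5 or Theorem 6(i). Take $C=\mathbb R_+$ and $A=\{1,2,3\}\subseteq-N_*(C,0)$, and suppose that $\partial f(0)=A$. For $c=3/2$ and $c=5/2$, the function $f(x)-cx$ has no local minimizer near $0$. It therefore increases up to some point and decreases afterwards. That point is $0$, because $1,3\in\partial f(0)$. Hence the Fréchet subgradients are at least $5/2$ to the left of $0$ and at most $3/2$ to the right, and there are none at $0$. This contradicts $2\in\partial f(0)$.

It remains to show that the restrictions in Theorem 3(b) are needed.

**Theorem 7.** *There are problems (P) with the following properties.*

*(i) The only feasible point is not M-stationary. Yet (3.5) has no nonzero solution with $\lambda_0=0$ when the subdifferentials of two active inequality constraints are replaced by suitable outer parts.*

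*(ii) NNAMCQ holds at a global minimizer. Yet (3.5) has no nonzero solution when the subdifferentials of the objective and of one active inequality constraint are replaced by suitable outer parts.*

*In each case there is an example in which the two outer parts are convex, and another in which all data are directionally differentiable. In (ii), the latter example is piecewise linear.*

*Proof.* Write points of $\mathbb R\times\mathbb R^d$ as $(s,y)$, and let $\Pi$ be the projection onto the second factor. Examples 2 and 3 below provide Lipschitz functions $\psi_1,\psi_2$ vanishing at $0$, outer parts $R_j$ of $\partial\psi_j(0)$, and $\gamma>0$ such that

$$
\max\{\psi_1(0,y),\psi_2(0,y)\}\ge\gamma\|y\|\qquad(y\in\mathbb R^d), \tag{4.1}
$$

$$
0\notin\lambda_1\Pi R_1+\lambda_2\Pi R_2\qquad(0\ne\lambda\in\mathbb R^2_+). \tag{4.2}
$$

In Example 2 the sets $R_j$ are convex, and in Example 3 the functions $\psi_j$ are piecewise linear. We add one real variable $w$. The equation $s=0$ is the vanishing constraint with $(H,G)=(s,1)$, and an inequality $g\le0$ is the one with $(H,G)=(1,g)$.

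For (i), minimize $w$ subject to $s=0$ and $\psi_j+w^2\le0$, $j=1,2$. By (4.1), only the origin is feasible. All subgradients of the constraints there have zero $w$-component, so the origin is not M-stationary. By (4.2), the outer parts $R_j\times\{0\}$ have the stated property.

For (ii), minimize $\psi_1+L|w|$ subject to $s=0$ and $\psi_2-w\le0$, where $L\gamma$ exceeds the Lipschitz constant of $\psi_1$. At a feasible point with $\psi_1<0$, (4.1) gives $w\ge\gamma\|y\|$. So the origin is a global minimizer. NNAMCQ follows by looking first at the $w$-component and then at the $s$-component. By (4.2), the outer parts $R_1\times[-L,L]$ and $R_2\times\{-1\}$ admit no nonzero solution of (3.5). □

**Example 2 (convex outer parts).** Let $d=1$. For $y>0$, let $\tau(y)$ be the largest number $4^l$, $l\in\mathbb Z$, not exceeding $y$. For $y\le0$, put $\tau(y)=0$. Define

$$
p(s,y):=s-y+8\big(s+\tau(y)\big)_+,\qquad q(y):=|y|\big(1-4\cos(\pi\log_2|y|)\big),
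$$

with $q(0):=0$, and put $\psi_1:=\min\{p,q\}$. The function $q$ is Lipschitz. The function $p$ is locally Lipschitz, with subgradients in $R:=[1,9]\times\{-1\}$, outside the closed set

$$
Z:=\{(s,y)\mid y\in\{0\}\cup\{4^l\mid l\in\mathbb Z\},\ s\ge-y\}.
$$

On $Z\setminus\{0\}$ we have $q(y)=-3y<s-y$. Since $p\ge s-y$ everywhere, $\psi_1=q$ near each such point. As $\psi_1$ is also continuous at $0$, it is Lipschitz.

Because $\psi_1(s,0)=\min\{s,0\}$, there is no Fréchet subgradient at $0$. Hence

$$
\partial\psi_1(0)\subseteq R\cup(\{0\}\times\mathbb R).
$$

Near $(-4^l,2\cdot4^l)$ we have $\psi_1=p$, and the subdifferential at that point is $R$. Letting $l\to-\infty$, we see that $R$ is an outer part of $\partial\psi_1(0)$.

Put $\psi_2(s,y):=\frac12\psi_1(2s,2y)$, which has the same subdifferential at $0$, and take $R_1=R_2=R$. We have $p(0,y)\ge|y|$ and $q(y)+\frac12q(2y)=2|y|$. These relations give (4.1) with $\gamma=1$. Finally, $\Pi R=\{-1\}$ gives (4.2).

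**Example 3 (piecewise linear functions).** Let $d=2$. We first describe a building block. Let $\Gamma,\Sigma$ be closed sectors of angle less than $\pi$ that meet only at $0$. Let $a,b,c\in\mathbb R^2$ satisfy

$$
\langle c,\cdot\rangle>0\ \text{ on }\Gamma\setminus\{0\},\qquad \langle b,\cdot\rangle>0\ \text{ and }\ \langle c-a,\cdot\rangle>0\ \text{ on }\Sigma\setminus\{0\}. \tag{4.3}
$$

Widen $\Sigma$ slightly on both sides to a closed sector $\Sigma'$ with the same properties. Choose $M>0$ such that $\langle b-c,y\rangle<M\langle c-a,y\rangle$ on $\Sigma'\setminus\{0\}$. Put

$$
p_0(s,y):=\min\{\langle c,y\rangle,\ \langle a,y\rangle-s\},\qquad
p(s,y):=\begin{cases}\max\{p_0(s,y),\ \langle b,y\rangle+Ms\},&y\in\Sigma',\\ \langle c,y\rangle,&y\notin\Sigma'.\end{cases}
$$

Suppose that $y\in\operatorname{int}\Sigma'$. If $\langle c,y\rangle\le\langle a,y\rangle-s$, the choice of $M$ gives $\langle b,y\rangle+Ms<\langle c,y\rangle$, so $p=p_0$ locally. Otherwise $p=\max\{\langle a,y\rangle-s,\ \langle b,y\rangle+Ms\}$ locally. Thus, whenever $y\notin\operatorname{bd}\Sigma'$, the subgradients of $p$ lie in

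$$
T:=\{(0,c)\}\cup[(-1,a),(M,b)].
$$

Also, for small $\delta>0$, we have $p=\langle c,y\rangle$ on the open cone $V:=\{(s,y)\mid\|y\|<-\delta s\}$.

Fix $M'>\max\{\|a\|,\|c\|\}+2/\delta$. Take a continuous, positively homogeneous, piecewise linear function $q$ on $\mathbb R^2$ that is positive on $(\Gamma\cup\Sigma)\setminus\{0\}$ and equals $-M'\|y\|$ on the two boundary rays of $\Sigma'$. Define

$$
\psi(s,y):=\min\{p(s,y),\ q(y)-2s\}.
$$

Let $(s,y)\notin V\cup\{0\}$ with $y\in\operatorname{bd}\Sigma'$. Treating $s\ge0$ and $s<0$ separately, we get

$$
q(y)-2s<-\max\{\|a\|,\|c\|\}\,\|y\|-s_+\le p_0(s,y).
$$

Since $p_0$ is a continuous minorant of $p$, we have $\psi=q-2s$ near every such point. Hence $\psi$ is continuous and piecewise linear.

As $\psi(s,0)=\min\{0,-2s\}$, there is no Fréchet subgradient at $0$. So each element of $\partial\psi(0)$ lies in $T$ or has first coordinate $-2$. Points of $T$ have first coordinate at least $-1$, and $\nabla\psi(s,0)=(0,c)$ for $s<0$. Thus $\partial\psi(0)\cap T$ is an outer part, and its projection lies in $\{c\}\cup[a,b]$. By (4.3), $\psi(0,\cdot)>0$ on $(\Gamma\cup\Sigma)\setminus\{0\}$.

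Now let $r_1=(1,-1)$, $r_2=(1,0)$, $r_3=(1,1)$ and $r_4=(-2,1)$. Construct $\psi_j$ and its outer part $R_j$ from the following data, which satisfy (4.3).

| $j$ | $\Gamma$ | $\Sigma$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|
| 1 | $\operatorname{cone}\{r_4,r_1\}$ | $\operatorname{cone}\{r_2,r_3\}$ | $(-3,-12)$ | $(2,-1)$ | $(-2,-3)$ |
| 2 | $\operatorname{cone}\{r_3,r_4\}$ | $\operatorname{cone}\{r_1,r_2\}$ | $(-4,-1)$ | $(1,-1)$ | $(1,3)$ |

The four sectors cover the plane, so (4.1) follows by homogeneity.

Every vector of $\Pi R_1\cup\Pi R_2$ other than $(1,3)$ has negative second coordinate. If (4.2) failed, $\Pi R_1$ would therefore contain a multiple of $(1,3)$. However, the linear form $3\eta_1-\eta_2$ equals $-3$ at $(-2,-3)$ and lies between $3$ and $7$ on the segment $[(-3,-12),(2,-1)]$. Hence (4.2) holds.

**Remark 3.** In Example 1 the outer parts come from writing the function as a minimum. Theorem 2 cannot be explained in this way in general, even for piecewise linear functions. Suppose that both functions $\psi_j$ of Example 3 had locally Lipschitz majorants vanishing at $0$, with subdifferentials at $0$ contained in $R_j$. The classical Fritz John rule for these majorants, together with (4.1), would contradict (4.2).

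## 5. Conclusion

Starting from [12], we strengthened M-stationarity and weakened NNAMCQ without using any object other than the subdifferentials at the reference point. Under the hypotheses of Theorem 6, we determined the exact limit of both improvements. Theorem 7 shows that they cannot in general be applied to two functions at once.

Theorems 3 and 4 allow biactive indices, but we do not obtain an exact converse in that case. If $N_*(S,\hat x)$ does not span $\mathbb R^n$, Theorems 2 and 5 leave only the gap between $N(S,\hat x)$ and $N_*(S,\hat x)$.
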